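# Stationary Intrinsic Neural Fields: Characterizing the Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intrinsic neural field feeds the Laplace–Beltrami eigenfunctions of a closed manifold into a multilayer perceptron. Koestler et al. proved that its neural tangent kernel is stationary on round spheres and closed curves. We determine, in every dimension, the manifolds for which this theorem is true. They are exactly those whose Laplace eigenspaces are pairwise inequivalent irreducible representations of the isometry group. The main work is necessity, which assumes no symmetry and already follows from stationarity for one ReLU architecture. It rests on a rigidity theorem: if the kernels of the spectral projections span an algebra under pointwise multiplication, then the manifold is homogeneous and has an explicit iterated bundle structure.

## 1 Introduction

The input embedding of a neural field shapes its neural tangent kernel (NTK), and hence the way a wide network interpolates. Fourier features make this kernel shift-invariant in Euclidean space [2]. Koestler et al. [1] replace them by Laplace–Beltrami eigenfunctions and call a kernel *stationary* when it is a non-negative function of the Laplacian. Their theorem gives stationarity on $\mathbb S^n$ and on closed 1-manifolds. They observe numerically that it can fail elsewhere, which raises the question of where it holds.

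We answer this question. The **contributions** are:

- A **necessary and sufficient condition** for the theorem of [1], valid for all closed connected Riemannian manifolds.
- A **rigidity theorem** that constructs a transitive isometry group from a multiplicative property of the spectral projections.
- **New cases and obstructions.** The theorem holds on projective spaces, almost all flat tori and almost all Berger spheres. It fails on every inhomogeneous manifold and on the square torus.

Section 3 fixes notation, Section 4 gives the theorems, and Section 5 applies them. The supplementary material proves the rigidity theorem.

## 2 Related Work

**Stationary Kernels.** The analysis in [1] builds on Jacot et al. [3] and Tancik et al. [2]. Group-invariant kernels on homogeneous spaces were described by Yaglom [4] and developed for learning by Azangulov et al. [5]. Our sufficiency argument is the standard use of Schur's lemma in that theory.

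**Irreducible Eigenspaces.** Irreducibility is classical for the compact rank one symmetric spaces (CROSS) [6]. Schueth [7], Petrecca and Röser [8], and Lauret and Rossi Bertone [9] study other homogeneous spaces. The last two works obtain reducibility from coinciding Casimir eigenvalues, and we use an analogous coincidence argument. In all these works the group is given in advance.

**Products of Spectral Kernels.** The closest rigidity result is Szabó's theorem on harmonic manifolds [10]. It covers the case of radial spectral projections, and we use it as an ingredient. Closure under pointwise products is the characteristic property of association schemes; see [11,12] for continuous versions. Greilhuber and Speciel [13] study the weaker condition that the eigen*functions* span an algebra, through their behavior along geodesics. Their inhomogeneous metrics on $\mathbb S^7$ show that this weaker condition does not force homogeneity.

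We borrow the Reynolds operator and the Jordan algebra of quadratic elements from Mendes and Radeschi [14]. Section B is modeled on Knop's description of invariant differential operators [15], but proceeds without a group.

## 3 Background

### 3.1 The Laplace–Beltrami Operator

Let $(M,g)$ be a closed connected smooth Riemannian $n$-manifold with Laplacian $\Delta\ge0$. Write $E_\lambda$ for its real eigenspaces and $\Pi_\lambda(p,q)$ for the kernel of the projection onto $E_\lambda$. Let $\mathcal A$ be the linear span of the $\Pi_\lambda$.

A kernel is *spectral* if it lies in the closure of $\mathcal A$ in $L^2(M\times M)$. As in [1], it is *stationary* if
$$k=\sum_\lambda\hat k(\lambda)\Pi_\lambda,\qquad \hat k(\lambda)\ge0. \tag{1}$$
For continuous $k$, this series converges uniformly by Mercer's theorem.

### 3.2 The Neural Tangent Kernel

Consider a multilayer perceptron (MLP) with input dimension $d$, Lipschitz activation $\sigma$, bias scale $\beta\ge0$ and depth $L\ge2$. Its NTK $\Theta^L$ is given by $\Theta^1=\Sigma^1=\langle x,x'\rangle/d+\beta^2$ and
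$$\Sigma^{l+1}=\mathbb E[\sigma(U)\sigma(U')]+\beta^2,\qquad \Theta^{l+1}=\Theta^l\,\mathbb E[\dot\sigma(U)\dot\sigma(U')]+\Sigma^{l+1}. \tag{2}$$
Here $(U,U')$ is centered Gaussian with covariance given by $\Sigma^l$ at $x,x'$ [3]. Thus $\Theta^L=\Phi(|x|^2/d,|x'|^2/d,\langle x,x'\rangle/d)$ for a locally bounded function $\Phi$.

## 4 Stationary Intrinsic Neural Fields

**Definition 1.** An embedding $\gamma=(a_1\phi_1,\dots,a_d\phi_d)$ is *admissible* if the $\phi_j$ form orthonormal bases of the first few eigenspaces with positive eigenvalue, and the weights $a_j\ge0$ are constant on each eigenspace. The *composed NTK* is $\Theta^L(\gamma(p),\gamma(q))$.

These are the embeddings in the theorem of [1], whose proof also sums over whole eigenspaces.

### 4.1 Theory

**Theorem 1.** *For a closed connected Riemannian manifold $M$, the following are equivalent.*

1. *For every MLP and every admissible embedding, the composed NTK is stationary.*
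2. *For the ReLU MLP with one fixed $L\ge2$ and $\beta\ge0$, the composed NTK is stationary for every admissible embedding.*
3. *$\mathcal A$ is closed under pointwise multiplication.*
4. *The $E_\lambda$ are pairwise inequivalent irreducible real representations of $\operatorname{Isom}(M)$.*

The difficult implication is the following theorem, proved in Sections A–D.

**Theorem 2.** *Suppose that $\mathcal A$ is closed under pointwise multiplication. Then $M$ is homogeneous, and its eigenspaces are absolutely irreducible and pairwise inequivalent. Moreover, there are closed totally geodesic submanifolds $F_0\subset\dots\subset F_N=M$ with these properties.*

- *$F_0$ is a point or is covered by a Riemannian product of a Euclidean space and copies of $\mathbb S^3\times\mathbb S^3$ and $\mathbb S^7\times\mathbb S^7$. These copies carry metrics invariant under $Sp(1)^3$ and $Spin(8)$, respectively.*
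- *For $k\ge1$, $F_k$ is a homogeneous bundle over a CROSS, with fiber $F_{k-1}$ and holonomy algebra $0$, $\mathfrak u(1)$, $\mathfrak{sp}(1)$ or $\mathfrak{so}(8)$.*

*Proof of Theorem 1.* The implication 1⇒2 is trivial, and Theorem 2 gives 3⇒4.

Assume 4. Isometries act on $\gamma$ by orthogonal matrices, so the composed NTK defines a non-negative symmetric operator commuting with $\operatorname{Isom}(M)$. By Schur's lemma, it acts on each $E_\lambda$ as a non-negative scalar. This proves 1.

Assume 2. For $\tau>0$, the function $\Phi$ is smooth near $(\tau,\tau,0)$, because all Gaussian pairs in (2) are nondegenerate there. At common variance $v$ and correlation $\varrho\in[0,1)$,
$$\mathbb E[\dot\sigma\dot\sigma]=\tfrac14+\tfrac1{2\pi}\arcsin\varrho,\qquad \mathbb E[\sigma\sigma]\ge \tfrac v{2\pi},$$
and the first expectation is the derivative of the second with respect to the covariance. Induction on the layers gives $\partial_3^2\Phi(\tau,\tau,0)>0$. It also gives $\Phi(\tau,\tau,0)\to\infty$ as $\tau\to\infty$. Hence we can fix $\tau$ such that $\partial_1\Phi=\partial_2\Phi\ne0$ at $(\tau,\tau,0)$.

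The Gram kernels $\langle\gamma(p),\gamma(q)\rangle/d$ are exactly the finite sums $\sum_{\lambda>0}t_\lambda\Pi_\lambda$ with $t_\lambda\ge0$. Truncate the heat kernels $\tau(4\pi t)^{n/2}\sum_{\lambda>0}e^{-t\lambda}\Pi_\lambda$ sufficiently late and let $t\to0$. This produces uniformly bounded Gram kernels tending to $\tau$ on the diagonal and to $0$ off it.

Add these to $\varepsilon G$, where $G$ is any Gram kernel. By dominated convergence,
$$\Phi\big(\tau+\varepsilon G(p,p),\ \tau+\varepsilon G(q,q),\ \varepsilon G(p,q)\big) \tag{3}$$
is spectral for small $\varepsilon\ge0$. The first derivative at $\varepsilon=0$ shows that $G(p,p)+G(q,q)$ is spectral. Spectral kernels map constants to constants, so $G(p,p)$ is constant. The second derivative now shows that the pointwise square $G^2$ is spectral. Having finite rank, it lies in $\mathcal A$. Polarization gives 3. ∎

## 5 Applications

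Call $M$ *stationary* if it satisfies Theorem 1.

**Corollary 1.**

(a) *Every CROSS is stationary. So is every product of CROSSes whose first positive eigenvalues are linearly independent over $\mathbb Q$.*

(b) *A flat torus is stationary if and only if any two vectors of equal length in its dual lattice are related by an orthogonal symmetry of that lattice.*

(c) *The unit sphere $\mathbb S^3$ with Hopf fibers rescaled by $\varepsilon$ is stationary whenever $\varepsilon^2$ is irrational.*

(d) *The stationary surfaces are the round $\mathbb S^2$, the round $\mathbb RP^2$ and the tori in (b).*

(e) *For $n\ge2$, a closed hypersurface of $\mathbb R^{n+1}$ is stationary if and only if it is a round sphere.*

*Proof.* (a) The eigenspaces of a CROSS are absolutely irreducible and inequivalent, and its eigenvalues are rational multiples of the first [6,21]. Independence makes each eigenspace of the product a single tensor product.

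(b) The irreducible summands of an eigenspace correspond to the orbits of the lattice symmetries.

(c) On harmonic polynomials of bidegree $(a,b)$, the eigenvalue is $(a+b)(a+b+2)+(\varepsilon^{-2}-1)(a-b)^2$. It determines $\{a,b\}$, so $U(2)$ already satisfies condition 4.

(d) The only homogeneous closed surfaces are the round $\mathbb S^2$, the round $\mathbb RP^2$ and the flat tori.

(e) A compact homogeneous hypersurface of dimension at least two is a round sphere [16]. ∎

For almost every lattice, only $\pm v$ have length $|v|$, so (b) applies. The square torus fails because of the vectors $(5,0)$ and $(3,4)$.

## 6 Conclusion

**Discussion.** Like the theorem of [1], Theorem 1 concerns infinite width and all admissible embeddings. It does not classify accidental stationarity of a single embedding, nor does it quantify approximate stationarity.

**Conclusion.** Stationarity of intrinsic neural fields is equivalent to a symmetry property of the manifold. Many manifolds beyond spheres have this property, but among Euclidean hypersurfaces the examples of [1] are the only ones.

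# Supplementary Material

We prove Theorem 2, assuming throughout that $\mathcal A$ is closed under pointwise products. Section A constructs an algebra of first integrals of the geodesic flow, and Section B identifies it. Section C derives a chain of foliations. Section D builds isometries along that chain.

## A The Algebra of Symbols

We identify $TM$ with $T^*M$, and quadratic forms with symmetric endomorphisms. Put $H=\frac12|\xi|^2$. In canonical coordinates $(y,\theta)$, let $\{h,k\}=h_\theta\cdot k_y-h_y\cdot k_\theta$.

An *eigenmap* $u:M\to\mathbb R^m$ lists an orthonormal basis of a finite sum of eigenspaces. Write $u_\lambda$ for that of $E_\lambda$, and $g_u$ for the pullback of the Euclidean metric. Some eigenmap is an embedding.

The norm $|u|$ is constant, because $\Pi_\lambda(p,p)=\int\Pi_\lambda(p,q)^2dq$. The span of $E_\lambda E_\mu$ is the range of the kernel $\Pi_\lambda\Pi_\mu$, so it is a finite sum of whole eigenspaces. In particular, $R=\bigoplus E_\lambda$ is an algebra.

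Let $D$ consist of the real differential operators $T$ that act on each $E_\lambda$ by a scalar $T(\lambda)$. If $T$ has order at most $k$, define its symbol $h$ of degree $k$ by
$$k!\,h(df)=[\cdots[T,f],\dots,f]\qquad(k\text{ commutators}).$$
The symbols span a graded Poisson commutative algebra $P$ with $P_0=\mathbb R$ and $H\in P$.

**Lemma 1.**

(a) *If $Y,Y'$ are products of derivations $\{h,\cdot\}$ with $h\in P$, then $\langle Yu,Y'u\rangle\in P$.*

(b) *For $Q\in P_2$ we have $-\operatorname{div}(Q\nabla)\in D$. Also $g=\sum t_\lambda g_{u_\lambda}$ for finitely many real $t_\lambda$.*

(c) *$P$ restricts injectively to each $T_pM$. Both $P$ and $P_{\mathbb C}$ are finitely generated normal domains. The space $\mathfrak q=P_2$ is a Jordan algebra of endomorphisms with constant eigenvalues.*

*Proof.* Let $u=(f_j)$, $T\in D$ and $\phi\in E_\mu$. Then
$$\sum_jf_jT(f_j\phi)=\sum_\kappa T(\kappa)\int\Pi_\kappa(\cdot,q)\langle u(\cdot),u(q)\rangle\phi(q)\,dq .$$
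This sum is finite and its kernels lie in $\mathcal A$. Hence $\sum f_jTf_j\in D$.

Now replace the two factors in $\sum f_jf_j$ by iterated commutators with elements of $D$. Expanding shows that the result lies in $D$, and taking symbols gives (a). In particular, $g_u=|\{H,u\}|^2\in P_2$.

Likewise $\sum[[T,f_j],f_j]\in D$, so the fiberwise operator $\sum\partial_{df_j}^2$ preserves $P$. Thus $\operatorname{tr}(g_uQ)$ is constant for $Q\in P_2$.

Elements of $D$ are real and symmetric. One with symbol $-Q$ therefore equals $-\operatorname{div}(Q\nabla)+T(0)$. Now let $Q$ be the component of $g$ trace-orthogonal to all $g_u$. The trace of $-\operatorname{div}(Q\nabla)$ on $E_\lambda$ is $\int\operatorname{tr}(g_{u_\lambda}Q)=0$. So the operator vanishes and $Q=0$, proving (b).

Consequently the fiberwise Laplacian $\Delta_\xi$ preserves $P$. So does $h(\partial)=(\operatorname{ad}\Delta_\xi)^kh/(2^kk!)$ for $h\in P_k$. The squared norm $h(\partial)h$ is then constant on $M$, which gives injectivity.

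For the associated inner product, $h(\partial)$ is adjoint to multiplication by $h$. The orthogonal projection $\mathbb R[T_pM]\to P$ is therefore $P$-linear. A graded subalgebra with such a retraction is finitely generated and normal.

Finally, $\Delta_\xi(QQ')-Q\Delta_\xi Q'-Q'\Delta_\xi Q=8\langle Q\xi,Q'\xi\rangle$, so $\mathfrak q$ is a Jordan algebra. The traces $\frac12\Delta_\xi Q$ of its elements are constant, and hence so are their eigenvalues. ∎

Let $N_u$ be the $P$-module generated by all the $Yu$ in Lemma 1(a).

**Lemma 2.**

(a) *The derivations $\{h,\cdot\}$, $h\in P$, act on $N_u\otimes\operatorname{Frac}P$ as commuting semisimple operators of a finite-dimensional space. Their characteristic polynomials have coefficients in $P$.*

(b) *$M$ has an analytic structure in which $g$ and $R$ are analytic, and $R$ has transcendence degree $n$.*

*Proof.* The Euclidean product on $N_u$ is $P$-valued and anisotropic. Any $m+1$ elements have zero Gram determinant, so the rank is at most $m$. Pairing with a maximal independent family embeds $N_u$ in a free module of finite rank. Thus $N_u$ is finitely generated.

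The derivations are $P$-linear and skew. Every invariant subspace has an invariant orthogonal complement, so they are semisimple. Their eigenvalues are integral over $P$, and normality gives (a).

Along a trajectory of $h$, the bounded map $u$ thus solves a linear equation with constant coefficients. It is therefore a trigonometric polynomial. Along unit-speed geodesics its frequencies are bounded by some $C$.

If $f$ is a polynomial of degree at most $k$ in $u$, Bernstein's inequality along $n$ orthogonal geodesics gives $\|\Delta f\|_\infty\le nC^2k^2\|f\|_\infty$. These polynomials form a sum of eigenspaces, which has dimension $O(k^n)$ by Weyl's law. So any $n+1$ elements of $R$ are algebraically dependent.

Use charts made of elements of $R$. A smooth algebraic function is analytic [17, §8.1], so $R$ is analytic. So is $g$, since $\langle\nabla f,\nabla f'\rangle\in R$ for $f,f'\in R$. ∎

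In particular, for $a\in\mathcal A$ the function $t\mapsto a(p,\exp_ptv)$ is entire, and its Taylor coefficients lie in $P$.

## B Weights and Eigenvalues

**Proposition 1.** *There is a graded identification $P=\mathbb R[x_1,\dots,x_r]^W$, where $W$ is a group of diagonal matrices with entries $\pm1$. Each eigenmap $u$ has finitely many weights $X\in\mathbb Q^r$ such that the eigenvalues of $\{h,\cdot\}$ on $N_u$ are the $\mathrm i\,\partial_Xh$.*

*Proof.* **Step 1: coordinates.** Take canonical coordinates with $y_j\in R$. Let $\mathbb K$ be an algebraic closure of $\operatorname{Frac}R_{\mathbb C}[\theta]$, so that $\mathbb K$ has transcendence degree $2n$. It contains $P$, because $D$ preserves $R$. The bracket, the form $\alpha=\theta\cdot dy$ and the Euler field $\mathcal E=\theta\cdot\partial_\theta$ extend uniquely to $\mathbb K$.

Let $\mathbb L\subset\mathbb K$ be the algebraic closure of $\operatorname{Frac}P$. For a derivation $X$ of $\mathbb L$ over $\mathbb C$, put
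$$\mathbb K_X=\{e\in\mathbb K:\{h,e\}=\mathrm iX(h)e\text{ for all }h\in\mathbb L\}.$$
By Lemma 2 and the Leibniz rule, $u=\sum u_X$ with $u_X\in\mathbb K_X^m\cap\mathbb LN_u$. Call the occurring $X$ the weights of $u$. The map $N_u\otimes\mathbb L\to\mathbb K^m$ preserves a nondegenerate form and is thus injective. So the weights account for all joint eigenvalues on $N_u$.

Let $\Lambda$ be the $\mathbb Q$-span of the weights of all eigenmaps. The graded ring $\mathcal G=\bigoplus_{X\in\Lambda}\mathbb K_X$ contains $R$ and $\{H,R\}$. Hence $\mathbb K$ has a transcendence basis $t_1,\dots,t_{2n}$ of weight vectors.

Each linear map $\ell:\Lambda\to\mathbb Q$ defines a derivation of $\mathbb K$ acting on $\mathbb K_X$ by $\mathrm i\ell(X)$. It is determined by its values on the $t_j$, so $r=\dim\Lambda$ is finite. Choose a basis $Z_1,\dots,Z_r$ of $\Lambda$, and let $\mathcal D_j$ be the derivations given by the dual basis. Then
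$$\{h,\cdot\}=\sum_jZ_j(h)\mathcal D_j\qquad(h\in\mathbb L). \tag{4}$$
Thus the $\mathbb K_X$ are joint eigenspaces of the $\mathcal D_j$. The derivations $\delta_l=t_l\,\partial/\partial t_l$ commute with the $\mathcal D_j$, so they preserve each $\mathbb K_X$.

Give the form $\sum c_l\,dt_l/t_l$ weight $X$ if all $c_l\in\mathbb K_X$. By Lemma 1(b),
$$\alpha=\sum t_\lambda\langle\{H,u_\lambda\},du_\lambda\rangle$$
is a finite sum of such forms. For $h\in P_k$, its Lie derivative along $\{h,\cdot\}$ is $(k-1)dh$, which has weight zero. On forms of weight $X$, this Lie derivative is $\mathrm iX(h)$ plus the square-zero map $\zeta\mapsto\sum\zeta(\mathcal D_j)\,dZ_j(h)$. For $X\ne0$ it is injective for some $h$. So $\alpha$ has weight zero.

Therefore $\mathcal D_j$ preserves $\alpha$, the bracket and $\mathcal E$. In particular, $\{\mathbb K_X,\mathbb K_Y\}\subset\mathbb K_{X+Y}$ and $\mathcal Eu_X=0$. Cartan's formula gives $\mathcal D_j=\{x_j,\cdot\}$ and $\mathcal Ex_j=x_j$, where
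$$x_j=\alpha(\mathcal D_j)=\sum t_\lambda\langle\{H,u_\lambda\},\mathcal D_ju_\lambda\rangle\in\mathbb L .$$
By (4), $Z_l(x_j)$ is the identity matrix and $dh=\sum Z_j(h)dx_j$. So $\mathbb L$ is the algebraic closure of $\mathbb C(x)$, and $\Lambda=\mathbb Q^r$ acts on it by the constant vector fields $\partial_X$.

**Step 2: top components.** Fix any total group order on $\Lambda$. For $0\ne f\in\mathcal G$, let $\nu(f)$ be its largest weight and $\hat f$ the corresponding component. The values of $\nu$ on $R_{\mathbb C}\setminus0$ form a semigroup $\Lambda^+$. Since elements of $R_{\mathbb C}$ Poisson commute, so do their top components.

Weight vectors that are algebraically independent over these top components are independent over $R_{\mathbb C}$: take the top component of a relation. There are at most $n$ such vectors. Hence some $f_1,\dots,f_n\in R_{\mathbb C}$ have independent top components, and we take $t_j=\hat f_j$ for $j\le n$.

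The semigroup $\Lambda^+$ spans $\Lambda$. Indeed, a rational linear form $\ell(x)$ vanishing on $\Lambda^+$ commutes with the $n$ independent commuting elements $\hat f_j$. Then $d\ell$ lies in the span of the $d\hat f_j$, so $\ell=\mathcal E\ell=0$.

Bracketing $h\in P_k$ successively with $k+1$ elements of $R_{\mathbb C}$ gives zero. Taking top components yields $\partial_{\nu_0}\cdots\partial_{\nu_k}h=0$ for all $\nu_j\in\Lambda^+$. Hence $P\subset\mathbb C[x]$, compatibly with degrees.

**Step 3: $P_{\mathbb C}$ is a ring of invariants.** An automorphism of $\mathbb L$ over $\operatorname{Frac}P_{\mathbb C}$ permutes the weights of each $u$ and commutes with $\mathcal E$. It therefore acts on $x$ by a rational matrix. So $\mathbb C(x)$ is Galois over $\operatorname{Frac}P_{\mathbb C}$, with finite group $W\subset GL_r(\mathbb Q)$.

Let $\tilde P\subset\mathbb C[x]$ be the integral closure of $P_{\mathbb C}$ in $\mathbb C(x)$, and let $\partial=\partial/\partial x_j$. Lemma 2 gives $\partial P\subset\tilde P$. We claim that $\partial\tilde P\subset\tilde P$.

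At a height-one prime of $\tilde P$, choose a uniformizer $t\in\tilde P$ and $h_2,\dots,h_r\in P_{\mathbb C}$ with algebraically independent residues. Then
$$\partial=(\partial t)\frac{\partial}{\partial t}+\sum_l(\partial h_l)\frac\partial{\partial h_l},$$
and the coordinate derivations preserve the local ring. If $\partial t$ had a pole, $\partial$ would strictly increase the order of every pole. But $\partial^kt=0$ for large $k$. So $\partial$ preserves every such local ring, which proves the claim.

Let $\mathfrak b$ be the space of linear forms in $\tilde P$. An element of $\tilde P\setminus\mathbb C[\mathfrak b]$ of least degree would have all first derivatives in $\mathbb C[\mathfrak b]$. It would then differ from an element of $\mathbb C[\mathfrak b]$ by a linear form, which must lie in $\mathfrak b$. So $\tilde P=\mathbb C[\mathfrak b]$. Comparing fraction fields gives $\tilde P=\mathbb C[x]$, and normality gives $P_{\mathbb C}=\mathbb C[x]^W$.

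**Step 4: an eigenvalue formula.** Write $2H=(x|x)$, where $(\cdot|\cdot)$ is a $W$-invariant symmetric bilinear form. Extend $\nu$ to $\operatorname{Frac}\mathcal G$, and write $o(1)$ for zero or an element with $\nu<0$.

On $\operatorname{Frac}R_{\mathbb C}$, put $\vartheta_j=f_j\,\partial/\partial f_j$ and $m_j(f)=\vartheta_jf/f$. Every derivation $\delta$ satisfies
$$\delta f/f=\sum_jm_j(f)\,\delta f_j/f_j.$$
For $\delta=\delta_1,\dots,\delta_n$, the coefficient matrix is the identity plus $o(1)$. Hence $\nu(m_j(f))\le0$, and $\vartheta_j$ preserves $o(1)$. For $\delta=\mathcal D_l$, we obtain $\nu(f)=\sum_jm_j(f)\nu(f_j)+o(1)$.

Since $\langle\nabla f,\nabla f'\rangle=\{\{H,f\},f'\}$,
$$b_{jl}:=\frac{\langle\nabla f_j,\nabla f_l\rangle}{f_jf_l}=-(\nu(f_j)|\nu(f_l))+o(1).$$
Insert this into the coordinate formula
$$-\Delta f=\sum_j\Big(\vartheta_j-\tfrac12m_j(\det b)\Big)\sum_lb_{jl}\vartheta_lf.$$
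The inner sum is $-f\cdot\big((\nu(f_j)|\nu(f))+o(1)\big)$. With $\rho=-\frac14\nu(\det b)\in\mathbb Q^r$, we get
$$\Delta f=\big(\lambda(\nu(f))+o(1)\big)f,\qquad\lambda(\nu):=(\nu|\nu+2\rho). \tag{5}$$

For $0\ne f\in R_{\mathbb C}$, apply a polynomial in $\Delta$ that annihilates $f$. This shows that $f$ has a nonzero component of eigenvalue $\lambda(\nu(f))$.

On finitely many eigenspaces, each $T\in D$ is a polynomial in $\Delta$. So $Tf=\big(T(\lambda(\nu(f)))+o(1)\big)f$. Apply the identity defining the symbol $h\in P_k$ of $T$ to an element of top weight $\nu_0$, and take top components. The result is
$$\sum_{j=0}^k(-1)^{k-j}\binom kjT\big(\lambda(\nu_0+j\nu)\big)=k!\,h(\mathrm i\nu)\qquad(\nu_0,\nu\in\Lambda^+). \tag{6}$$

**Step 5: every $w\in W$ satisfies $w^2=1$.** Choose a basis of $\Lambda$ in $\Lambda^+$. Let $\Lambda_0$ and $C$ be the lattice and open cone that it generates, so $\Lambda_0\cap C\subset\Lambda^+$. Choose an integer $e\ge1$ with $e\rho\in\Lambda_0$. Put $Z=C\cap(\rho+(\Lambda_0\cap C))$.

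For $z\in Z$, use (6) with $\nu_0=z-\rho$ and $\nu=ez$. Since
$$\lambda(\nu_0+j\nu)=(1+je)^2(z|z)-(\rho|\rho),$$
the number $(z|z)$ determines $h(z)$ for all $h\in P$. Thus points of $Z$ with the same value of $(z|z)$ are $W$-conjugate.

Choose $z\in Z$ with trivial stabilizer. Let $v\in\Lambda_0$ be a positive multiple of $(w-w^{-1})z$, so that $(z|v)=0$. For large $j$, the points $(1+je)z\pm v$ lie in $Z$ and are conjugate. One element of $W$ relates them for infinitely many $j$. It fixes $z$, so it is the identity. Hence $v=0$ and $w^2=1$.

So $W$ is abelian, and a rational change of coordinates makes it diagonal.

**Step 6: reality.** For a generic real covector $\xi$, choose $x\in\mathbb C^r$ with $h(x)=h(\xi)$ for all $h\in P$. At $\xi$, the matrix of $\{h,\cdot\}$ on $N_u$ is skew for a positive definite Gram matrix. Hence all $\partial_jh(x)$ are real.

Euler's identities for $r$ algebraically independent homogeneous elements of $P$ now form a real nonsingular linear system for $x$. So $x$ is real. The invariant monomials are therefore real functions on $T^*M$, and $P=\mathbb R[x]^W$. ∎

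Step 6 also shows that the forms $Q_j=x_j^2\in\mathfrak q$ are non-negative. Let $U_j\subset TM$ be their images.

Along a trajectory of $h\in P$, the frequencies $\mu$ of $u$ are among the numbers $\partial_Xh(x)$. The norms of its time derivatives are constant by Lemma 1(a). Averaging in time gives
$$|u^{(k)}|^2=\sum_\mu c_\mu\mu^{2k},\qquad c_\mu\ge0,\qquad\sum c_\mu=|u|^2. \tag{7}$$
Where $Q_j>0$, the flow of $\sqrt{Q_j}$ is periodic. Indeed, $u$ and $\{H,u\}$ have frequencies among the rational numbers $\pm X_j$, and they determine the covector when $u$ is an embedding.

## C Foliations

**Lemma 3.** *For $J\subset\{1,\dots,r\}$, the distribution $U_J=\sum_{j\in J}U_j$ is tangent to a Riemannian foliation with compact totally geodesic leaves.*

*Proof.* Write $Q=\sum_JQ_j=\sum_l\xi(Y_l)^2$ for a local frame $Y_l$ of $U_J$. Along the flow of $Q/2$,
$$\ddot u=\sum_{k,l}\xi(Y_k)\xi(Y_l)Y_kY_lu+\sum_{k,l}\xi(Y_k)\,\xi([Y_k,Y_l])\,Y_lu. \tag{8}$$
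By (7), $|\ddot u|\le CQ$. Take $u$ to be an embedding, and add to $\xi$ large covectors annihilating $U_J$. The bound forces $[Y_k,Y_l]\in U_J$.

The projection onto $U_J$ is a polynomial in the endomorphism $Q$, so it lies in $\mathfrak q$ and commutes with $H$. Geodesics tangent or orthogonal to $U_J$ therefore remain so. This makes the foliation totally geodesic and Riemannian.

The flow of $Q/2$ gives the geodesics of a complete metric on each leaf. For generic initial data, it is a composition of the commuting periodic flows of the $\sqrt{Q_j}$, each of which moves within the leaf at bounded speed. Reducing the times modulo the periods bounds the diameter of the leaf. ∎

Let $I=\{j:\operatorname{rank}Q_j\ge2\}$, and fix $p\in M$. Extend $P\subset\mathbb R[T_pM]$ by choosing the $x_j$ as algebraic functions on $T_pM$. Those with $j\notin I$ become independent linear forms, which we denote collectively by $z$.

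The $Q_j$ with $j\in I$ are irreducible over $\mathbb R$ and pairwise non-proportional. By unique factorization, each invariant monomial is even in these $x_j$. Thus
$$P=\mathbb R[Q_j:j\in I]\otimes\mathbb R[z]^W.$$

The space $\mathfrak q_0=\mathfrak q\cap\mathbb R[z]$ is a Jordan ideal. To see this, note that it is spanned by squares $S=\zeta^2$ of linear forms in $z$. For $Q\in\mathfrak q$, the quadratic forms $S\circ Q$ and $SQS$ satisfy $(S\circ Q)(\xi)^2=S(\xi)\,(SQS)(\xi)$. So $\zeta$ divides $S\circ Q$ in $\mathbb R[x]$, which forces $S\circ Q\in\mathfrak q_0$.

Write $\mathfrak q=\mathfrak q_0\oplus\bigoplus_a\mathfrak q_a$ with simple ideals $\mathfrak q_a$. Their units $e_a$ are the projections of an orthogonal splitting $TM=V_0\oplus\bigoplus_aV_a$. The forms $z$ and bases of the $\mathfrak q_a$ are free generators of $\mathbb R[Q_j,z]$. In particular, $\sum_a\dim\mathfrak q_a=|I|$.

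We use three facts about a simple Euclidean Jordan algebra of rank $k$ [18]:

- Its dimension is at least $k(k+1)/2$.
- Its determinant is irreducible of degree $k$ and is not a polynomial in fewer linear variables.
- The maps $Q\mapsto SQS$, with $S$ invertible, generate a group transitive on its open cone.

**Lemma 4.** *Each $\mathfrak q_a$ has one of two types.*

- **Triangle:** *it is spanned by three of the $Q_j$. Then $V_a=\mathbb R^2\otimes\mathbb R^m$ with $m\ge2$, and after scaling the three forms are $|\xi_1|^2$, $|\xi_2|^2$, $|\xi_1+\xi_2|^2$.*
- **Line:** *$\mathfrak q_a=\mathbb Re_a$ and $e_a=\chi^2-\psi^2$. Here $\chi$ is a multiple of some $x_{j(a)}$, and $\psi$ is zero, a multiple of another $x_l$, or a linear form in $z$.*

*The map $a\mapsto j(a)$ is a bijection from the lines to the indices of $I$ outside the triangles.*

*Proof.* Identify $\mathfrak q_a$ with its dual, and regard its determinant $\det_a$ as a polynomial in the elements of $\mathfrak q_a$. It is then a non-negative function in $P$. We first show that it has a real linear factor in $\mathbb R[x]$.

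By algebraic independence, the image of the evaluation map $V_a\to\mathfrak q_a^*$ has interior. It is closed, lies in the closed symmetric cone, and is invariant under $v\mapsto Sv$. So it is the whole closed cone. Consequently, an $(r-1)$-dimensional semialgebraic subset of $\{\det_a=0\}\subset\mathbb R^r$ is attained by real covectors.

Suppose there is no linear factor. This subset then contains a point $x$ on no rational hyperplane. We may also assume that the gradient of $\det_a$ at $x$ is nonzero, because $\det_a$ is irreducible in the local coordinates $(Q_j,z)$.

A covector $\xi$ over $x$ minimizes $\det_a$, so a nontrivial real combination of the $dx_j$ vanishes at $\xi$. The flows of the $x_j$ define a torus action with rational period ratios. The stabilizer of $\xi$ is closed and has positive dimension, so it contains a circle. Hence $d\ell(\xi)=0$ for a nonzero rational linear form $\ell$. Euler's identity gives $\ell(x)=0$, a contradiction.

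Write the linear factor as $\ell_1+\dots+\ell_s$. Here the terms are nonzero multiples of distinct $x_j$ with $j\in J\subset I$, and possibly one linear form in $z$. The set $J$ is nonempty, since $\det_a$ does not involve the free generators $z$.

If $s=1$, irreducibility shows that $\det_a$ is a multiple of $Q_j$. If $s\ge2$, irreducibility and evenness in the $x_j$ show that it is a multiple of
$$\prod_{\pm}(\ell_1\pm\ell_2\pm\dots\pm\ell_s).$$
The rank is then $k=2^{s-2}$. Setting $z=0$ expresses $\det_a$ in $|J|$ linear variables, so $k(k+1)/2\le|J|\le s$. Thus $s\le3$.

If $s=3$, then $|J|=3$ and $\mathfrak q_a\cong\operatorname{Sym}_2(\mathbb R)$. The product is $\sum\ell_j^4-2\sum_{j<l}\ell_j^2\ell_l^2$, a nondegenerate quadratic form in the $\ell_j^2$. Comparing first derivatives shows that the $\ell_j^2$ span $\mathfrak q_a$. The inverse of its matrix has zero diagonal, so each $\ell_j^2$ has Jordan rank one. Every unital representation of $\operatorname{Sym}_2(\mathbb R)$ is a multiple of $\mathbb R^2$, which gives the triangle form.

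If $s\le2$, then $\mathfrak q_a=\mathbb Re_a$, and at most one $x_j^2$ with $j\in I$ has a positive coefficient in $e_a$. Take $j\in I$ outside the triangles. The components of $Q_j$ in these ideals are non-negative multiples of the $e_a$. Comparing coefficients of $x_j^2$ shows that some $e_a$ contains $x_j^2$ positively. Since $\sum\dim\mathfrak q_a=|I|$, this gives the bijection and the stated signs. ∎

**Lemma 5.** *For a line $a$, we have $\dim V_a\ge2$. If its $\psi$ is a nonzero multiple of $x_{j(b)}$ for another line $b$, then $\dim V_b<\dim V_a$.*

*Proof.* If $\psi=0$, then $\dim V_a=\operatorname{rank}Q_{j(a)}\ge2$. Otherwise let $Q'\ne0$ be the restriction of $\psi^2$ to $V_a^\perp$. Since $V_b\subset U_{j(b)}$, it suffices to prove $\operatorname{rank}Q'<\dim V_a$.

Take a unit vector $v\in V_a$ and $0\ne\eta\in\operatorname{im}Q'$. Follow the flow of $e_a/2$ from $\varepsilon v+\eta$, with $u$ an embedding. Formula (8), for an orthonormal frame of $V_a$, gives
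$$\dot u=\varepsilon\,du(v),\qquad\ddot u=\varepsilon\,du(\Omega_\eta v)+O(\varepsilon^2),$$
where $\Omega_\eta$ is skew on $V_a$ and linear in $\eta$.

The frequencies are $(\pm\chi(X)\pm\psi(X))\sqrt{Q'(\eta)}+O(\varepsilon^2)$. Each is either $O(\varepsilon^2)$ or bounded away from zero. Hence (7) gives $|\ddot u|\ge c\varepsilon$ with $c>0$. So $\eta\mapsto\Omega_\eta v$ injects $\operatorname{im}Q'$ into $V_a\cap v^\perp$. ∎

Let $\mathcal T_0$ be the sum of $V_0$ and the triangle spaces. Add the line spaces one at a time, in order of increasing dimension, to obtain
$$\mathcal T_0\subset\dots\subset\mathcal T_N=TM.$$
When $V_a$ is added, the image of $\psi^2$ is already present, by Lemma 5 and induction. Hence each $\mathcal T_k$ has the form $U_J$, and Lemma 3 applies.

Let $F_k$ be its leaf through $p$. Let $P^{(k)}\subset P$ be generated by $\mathbb R[z]^W$ and the $\mathfrak q_a$ with $V_a\subset\mathcal T_k$. It can be identified with the restriction of $P$ to $TF_k$.

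## D Isometries

Let $\operatorname{Aut}(F_k)$ be the compact group of isometries of $F_k$ that fix every element of $P^{(k)}$.

**Lemma 6.** *An isometry of a connected Riemannian cover of $F_k$ that fixes $P^{(k)}$ descends to $\operatorname{Aut}(F_k)$.*

*Proof.* By the Taylor expansion after Lemma 2, the isometry preserves the lift of every $a\in\mathcal A$. Take $a(q,q')=|u(q)-u(q')|^2$ with $u$ an embedding. It follows that the isometry and its inverse map fibers of the covering to fibers. ∎

**Proposition 2.** *For every $k$:*

(a) *The identity component $\operatorname{Aut}(F_k)^0$ is transitive. Every polynomial on $T_pF_k$ invariant under its isotropy group lies in $P^{(k)}[z]$.*

(b) *The action of each $w\in W$ on $z$ is induced by some $\sigma\in\operatorname{Aut}(F_k)$ fixing $p$. One can choose $\sigma$ to preserve every simple ideal of $\mathfrak{aut}(F_k)$, and to act by inner automorphisms on those isomorphic to $\mathfrak{so}(8)$.*

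We prove this by induction on $k$.

### D.1 The Initial Leaf

By Lemma 3 and de Rham's theorem, the universal cover of $F_0$ splits according to $V_0$ and the triangle spaces. The elements of $P$ belonging to one factor commute with the metrics of the others, so they are pulled back from that factor. On the $V_0$ factor, the forms $z$ extend to a commuting frame with constant Gram matrix. This factor is Euclidean.

Consider a triangle factor, with forms $Q_1,Q_2,Q_3$. In the metric dual to $Q_j+Q_l$, the foliations $U_j$ and $U_l$ are orthogonal and totally geodesic. So the factor is $B_j\times B_l$, where $B_j$ is the leaf space of $U_j$.

On the annihilator of $U_j$ the other two forms agree, and they define a metric on $B_j$. The resulting map $\mu:B_1\times B_2\to B_3$ is an isometry in each variable. Differentiating in the second variable gives an orthonormal frame of Killing fields on $B_3$.

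The Cartan–Schouten theorem [19] states that a complete simply connected manifold with such a frame is a product of a Euclidean space, compact simple groups with bi-invariant metrics, and round 7-spheres. Here $B_3$ covers a leaf with periodic geodesic flow. Its normal Jacobi fields are therefore bounded, so it contains no flat of dimension two. Hence it is a round $\mathbb S^3$ or $\mathbb S^7$.

Isometries of spheres are linear, so $\mu$ extends to a bilinear map that multiplies norms. By Hurwitz's theorem, it is quaternion or octonion multiplication, up to orthogonal identifications.

The group $Sp(1)^3$, respectively $Spin(8)$, acts transitively on the graph of this multiplication, by isometries of each $B_j$. Its effective isotropy group is $SO(3)$, respectively $G_2$, acting on two copies of $\mathbb R^m$. These groups are transitive on orthonormal pairs [20]. The invariants are therefore generated by the three inner products, which span $\mathfrak q_a$.

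Together with the Euclidean translations and Lemma 6, this proves (a). For (b), let $w$ act linearly on the Euclidean factor and trivially on the others.

### D.2 The Induction Step

Put $F=F_{k-1}$ and $F'=F_k$. Write $\mathcal T_k=V\oplus\mathcal T_{k-1}$, with vectors $v+\eta$. Then
$$e_a=|v|^2=\chi^2-\psi^2,\qquad\psi^2\in P^{(k-1)},\qquad P^{(k)}=P^{(k-1)}[e_a].$$
Let $S=-\operatorname{div}(e_a\nabla)\in D$.

**Step 1: the base is a CROSS.** Call a function on $M$ *basic* if it is constant on the leaves of $\mathcal T_{k-1}$. Basic functions form the kernel of $-\operatorname{div}(Q\nabla)\in D$, where $Q$ projects onto $\mathcal T_{k-1}$. So they expand in eigenspaces that are entirely basic.

Cutoffs of the squared distance to a leaf are basic, so basic eigenmaps separate the leaves. For such a map, $g_u$ restricts on $F'$ to a constant multiple of $|v|^2$, and this constant is positive for some $u$. The compact leaves in $F'$ therefore have trivial holonomy. They are the totally geodesic fibers of a Riemannian submersion $F'\to B$.

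Since $\mathcal T_{k-1}$ and $\mathcal T_k^\perp$ have zero mean curvature, $S$ acts on basic functions as $\Delta_B$. Also, $\Pi_\lambda(q,\exp_qtv)$ depends only on $t$ for unit $v\in V$, because $P|_V=\mathbb R[e_a]$. So $B$ has a nonconstant radial eigenfunction about every point, and is harmonic.

Basic functions commute with $P^{(k-1)}$. Along geodesics of $F'$ they therefore evolve by the flow of $\chi^2/2$. Hence the unit-speed geodesics of $B$ have a common period. As $\dim B\ge2$, they have conjugate points at bounded distance, and the universal cover $\tilde B$ is compact.

Szabó's theorem [10] states that a compact simply connected harmonic manifold is a CROSS. A fiber of $\tilde B\to B$ is cut out by radial functions about one of its points. Being finite, it is a point or an antipodal pair in a sphere. So $B$ is a CROSS.

By density, some basic eigenspace restricts nontrivially into the first eigenspace of $B$. Its kernel is radial, so its eigenmap $u$ induces the first standard embedding of $B$. Scale $u$ to make this embedding isometric. We use these classical properties [21], valid for some $\omega>0$:

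- Unit-speed geodesics map to circles of angular frequency $\omega$.
- Polynomials of degree at most $j$ in $u$ involve only eigenvalues at most $\omega^2j^2+O(j)$.
- For a projective space and $v\perp v'$, the second fundamental form $\mathrm{II}(v,v')$ vanishes exactly when $v,v'$ are tangent to one projective line.

**Step 2: every weight $X$ of $u$ satisfies $|\chi(X)|\le\omega$.** Since $\{\psi^2,u\}=0$, we have $\psi(X)=0$. Let $f$ be a component of $u$ and $\nu=\nu(f)$. By (6),
$$S(\lambda(j\nu))=\chi(\nu)^2j^2+O(j).$$
The eigenspace $E_{\lambda(j\nu)}$ occurs in $f^j$, so it consists of polynomials of degree at most $j$ in $u$. It restricts nontrivially to $F'$, because its kernel is positive on the diagonal. Hence $\chi(\nu)^2\le\omega^2$. Choosing orders on $\Lambda$ that refine $\chi$ and $-\chi$ proves the claim.

**Step 3: horizontal geodesics refocus.** We show that $a(o,\exp_qtv)$ is independent of the unit vector $v\in V_q$, for all $a\in\mathcal A$ and all $o,q$ in one fiber.

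Let $\mathcal A_o$ be the algebra of functions $a(o,\cdot)$ on $F'$. It contains
$$b=|u(o)-u|^2=2\omega^{-2}(1-\cos\omega t),$$
where $t$ is the distance to the fiber. With $\tau=\tan(\omega t/2)$, the field $Y=\frac12\nabla b$ equals $\tau\partial_\tau$. It preserves $\mathcal A_o$, since $4Ya=aSb+bSa-S(ab)$.

Expand $a(o,\exp_qtv)=\sum_ja_j(q,v)\tau^j$. Then
$$a'=Y(Y-1)\cdots(Y-j+1)a=j!\,a_j\tau^j+O(\tau^{j+1})$$
belongs to $\mathcal A_o$. In normal coordinates $(v',\eta')$ at $o$, every element of $\mathcal A_o$ is an analytic function of $(|v'|^2,\eta')$. The fiber is $\{v'=0\}$, and $b$ is $|v'|^2$ times a unit.

Thus $a'/\tau^j$ extends continuously across the fiber near $o$, and $a_j(q,v)$ is independent of $v$ there. Analytic continuation in $q$ and $t$ proves the assertion.

Now take $t=2\pi/\omega$, and let $o$ be the endpoint of one such geodesic. Since $\mathcal A$ separates points,
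$$\kappa(q)=\exp_q(2\pi v/\omega)$$
is independent of $v$. It is a diffeomorphism of $F'$ preserving every fiber.

**Step 4: the connection has parallel curvature.** Let $\Psi$ be the time-$2\pi/\omega$ map of the flow of $|\chi|$ on $T^*F'$. On $\mathcal C=\{\eta=0,\ v\ne0\}$ it agrees with the cotangent lift $\kappa_*$. So $\Psi'=\kappa_*^{-1}\Psi$ is symplectic and fixes $\mathcal C$ pointwise.

The image of $d\Psi'-1$ is then symplectically orthogonal to $T\mathcal C$. Such vectors project to fiber directions, which $du$ annihilates. As $u\circ\Psi=u\circ\Psi'$, we get $u\circ\Psi-u=O(|\eta|^2)$ for $|v|=1$.

Take Fourier coefficients along the periodic flow of $|\chi|$, which preserves $|v|$ and $|\eta|$. The components of $u$ with frequency strictly between $0$ and $\omega$ in absolute value are $O(|\eta|^2)$. Step 2 excludes higher frequencies. Along geodesics of $F'$, therefore,
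$$\dddot u+\omega^2|v|^2\dot u=O(|\eta|^2). \tag{9}$$

Since $\{|v|^2,P^{(k-1)}\}=0$, horizontal transport preserves $P^{(k-1)}$. So $V$ is a connection with structure group $\operatorname{Aut}(F)$. Its curvature $\Omega$ takes values in the Killing fields of the fibers. Define $\Omega_\eta$ by $\langle\Omega_\eta v,v'\rangle=\langle\eta,\Omega(v,v')\rangle$.

With the appropriate sign of $\Omega$, the geodesic equations are Wong's equations [22]: $\nabla_tv=\Omega_\eta v$, and the momentum defined by $\eta$ is parallel. Hence
$$\dot u=v,\qquad\ddot u=\mathrm{II}(v,v)+\Omega_\eta v.$$
The part of $\dddot u$ linear in $\eta$ is $(\nabla_v\Omega)_\eta v+3\,\mathrm{II}(v,\Omega_\eta v)$. Its tangential and normal parts both vanish by (9):
$$(\nabla_v\Omega)(v,\cdot)=0,\qquad\mathrm{II}(v,\Omega_\eta v)=0. \tag{10}$$
So $\nabla\Omega$ is totally skew, and the Bianchi identity gives $\nabla\Omega=0$.

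Write $\tilde B=G/K$, where $G$ is the simply connected cover of the transvection group, so $K$ is connected. By [23], an orthogonal connection with parallel curvature over $\tilde B$ is associated with the canonical connection of $G\to G/K$. Apply this in a faithful representation of $\operatorname{Aut}(F)$. The pullback of $F'$ to $\tilde B$ is then $G\times_KF$, for a homomorphism $\phi:K\to\operatorname{Aut}(F)$ onto the holonomy group.

**Step 5: the holonomy algebra.** Identify $\mathfrak h=d\phi(\mathfrak k)$ with the ideal $(\ker d\phi)^\perp$ of $\mathfrak k\subset\mathfrak{so}(V)$. At $q\in F$, the $\Omega_\eta$ fill the orthogonal complement of the isotropy algebra $\mathfrak h_q$ in $\mathfrak h$. As $q$ varies, they span $\mathfrak h$.

By Lemma 1(a), $|\Omega_\eta v|^2=|\ddot u|^2-\omega^2|v|^4$ lies in $P^{(k)}$. It therefore equals $|v|^2Q'(\eta)$ for some $Q'\in P^{(k-1)}_2$. So every nonzero $\Omega_\eta$ is a multiple of an orthogonal complex structure. The holonomy orbits are the leaves of $\operatorname{im}Q'$, and they have a constant dimension $s$.

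If $\mathfrak h\ne0$, there are four possibilities.

- *$B$ is a projective space other than a sphere.* By (10), $\mathfrak h$ preserves every projective line through the base point. So $\mathfrak h=\mathfrak u(1)$ over $\mathbb CP^l$, or $\mathfrak h=\mathfrak{sp}(1)$ over $\mathbb HP^l$.
- *$B=\mathbb S^2$.* Then $\mathfrak h=\mathfrak u(1)$.
- *$B=\mathbb S^4$.* A linear space of multiples of complex structures lies in one simple ideal of $\mathfrak{so}(4)$. By connectedness of $F$, this ideal is the same for all $q$. So $\mathfrak h=\mathfrak{sp}(1)$.
- *$B=\mathbb S^m$ with $m\ge6$ even.* Then $\mathfrak h=\mathfrak{so}(m)$. The Killing algebra of an $s$-manifold has dimension at most $s(s+1)/2$, so $s\ge m-1$. Hurwitz's theorem gives $m=8$ and $s=7$. The algebra $\mathfrak h_p$ is orthogonal to seven anticommuting complex structures. Hence it is $\mathfrak{spin}(7)$, spanned by their pairwise products.

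We claim that $\mathfrak h$ is an ideal of $\mathfrak{aut}(F)$. The fields tangent to $\operatorname{im}Q'$ form an ideal $\mathfrak n\supset\mathfrak h$. A complementary ideal commutes with $\mathfrak n$ and, by induction, permutes the leaves transitively. So $\mathfrak n$ acts effectively on one leaf, and $\dim\mathfrak n\le s(s+1)/2$.

For $s=1,2,7$, this gives $\mathfrak n=\mathfrak h$. For $s=3$, the subalgebra $\mathfrak h=\mathfrak{sp}(1)$ could fail to be an ideal only if $\mathfrak n=\mathfrak{so}(4)$ and $\mathfrak h$ were diagonal. The leaf would then be covered by a round $\mathbb S^3$, on which $\mathfrak h$ has a fixed point. This contradicts $s=3$ and proves the claim.

**Step 6: extending the symmetries.** Let $C$ be the connected centralizer of $\mathfrak h$, so that $\operatorname{Aut}(F)^0=\phi(K)C$. The group $G\times C$ acts transitively on $G\times_KF$ and preserves $P^{(k)}$. By Lemma 6 it acts on $F'$. A pair $(g,c)\in K\times C$ acts on $F$ by $\phi(g)c$, and on horizontal vectors through $g$.

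For each $\eta\in T_pF$, the pairs fixing $p$ and $\eta$ are transitive on the unit sphere of $V_p$. The kernel of $\phi$ already achieves this, with two exceptions:

- For $\mathbb S^2$ with $\mathfrak h\ne0$, the ideal $\mathfrak h$ is central. Use the pairs $(g,\phi(g)^{-1})$.
- For $\mathfrak h=\mathfrak{so}(8)$, the algebra $\mathfrak h_p$ acts trivially normal to the orbit, since all orbits have the same dimension. It acts along the orbit by the vector representation. The stabilizer of $\eta$ thus contains $\mathfrak{spin}(6)=\mathfrak{su}(4)$, which is transitive on $\mathbb S^7$.

An isotropy-invariant polynomial therefore has the form $\sum_j|v|^{2j}h_j(\eta)$. Each $h_j$ is invariant under the isotropy group of $\operatorname{Aut}(F)^0$, so induction gives (a).

For (b), take $\sigma\in\operatorname{Aut}(F)$ from the induction hypothesis. It preserves $\mathfrak h$, which is zero, a simple ideal, or equal to $\mathfrak n$. It acts on $\mathfrak h$ by an inner automorphism, or by $-1$ on $\mathfrak u(1)$.

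Hence $\sigma\phi\sigma^{-1}=\phi\circ\iota$ for an automorphism $\iota$ of $(G,K)$. Here $\iota$ is either conjugation by an element of $K$, or complex conjugation on $G=SU(l+1)$. The map $[g,q]\mapsto[\iota(g),\sigma q]$ fixes $P^{(k)}$, so it descends to an extension of $\sigma$ to $F'$.

Finally, $\mathfrak{aut}(F')=\mathfrak g\oplus\mathfrak c$. Indeed, each of its elements projects to a Killing field of $B$, and the vertical ones commute with holonomy. The extension acts on this sum by $\iota\oplus\operatorname{Ad}\sigma$. The simple ideals of $\mathfrak c$ are ideals of $\mathfrak{aut}(F)$, so (b) follows. This proves Proposition 2. ∎

### D.3 Proof of Theorem 2

Sections D.1 and D.2 give the stated chain, and Proposition 2 with $k=N$ gives homogeneity. By its part (a), a polynomial on $T_pM$ invariant under the full isotropy group lies in $P[z]$. By part (b), it is invariant under the action of $W$ on $z$. Hence it lies in $P$.

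Let $A:E_\lambda\to E_\mu$ commute with all isometries. If $\lambda=\mu$, subtract a scalar to make it traceless. Its kernel $A(q,q')$ is invariant. The diagonal is then constant with integral zero, so $A(p,p)=0$.

Suppose $A\ne0$. By homogeneity, $A(p,\cdot)\in E_\lambda$ is a nonzero analytic function. Its lowest Taylor term $h$ in normal coordinates at $p$ is isotropy-invariant, so $h$ is the symbol of some $T\in D$. Then
$$0=T(\lambda)A(p,p)=\big(TA(p,\cdot)\big)(p)=h(\partial)h>0,$$
a contradiction. Thus every intertwiner is zero for $\lambda\ne\mu$ and scalar for $\lambda=\mu$. The eigenspaces are absolutely irreducible and pairwise inequivalent. ∎
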